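\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}

\begin{document}

\title{A Short Pathwise Convergence Proof for Pruned Federated Learning with Packet Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter gives a short proof of the non-convex convergence bound of Ren, Ni and Tian for wireless federated learning (FL) with network pruning and packet errors.
The original proof imports an estimate for an average with a random denominator, factors an expectation, and then controls a coefficient that depends on the error rates.
We replace these steps by one identity: the deviations of the received gradients from their own weighted mean sum to zero.
The argument is then deterministic until its last line, and it gives the theorem with its original constants.
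It also shows that i) the packet errors need not be independent of one another or of the model, and ii) they enter through the square of the lost fraction of data.
\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{ireless} federated learning (FL) updates a shared model with inexact gradients.
Devices with little computing power prune the model before they train it, and the server discards gradients that arrive in corrupted packets.
A convergence bound that accounts for both effects tells the designer how much learning performance is given up for a lower latency.

Chen \textit{et al.} in \cite{chen} treated packet errors for strongly convex losses, and Liu \textit{et al.} in \cite{liu} treated pruning.
Ren, Ni and Tian in \cite[Theorem~1]{ren} bounded the two effects together for non-convex losses, and this is the theorem proved here.
For its main estimate, their proof refers to the appendix of \cite{chen}.
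Later, Hou \textit{et al.} in \cite{hou} included quantization in a bound of the same form, with a larger packet error constant.
Su \textit{et al.} in \cite{su} allowed adversarial dropouts, without pruning and with a fixed normalization at the server.

The tools used below are known.
Friedlander and Schmidt in \cite[Secs.~2 and 3.1]{fs} gave the descent inequality for inexact gradients and a deterministic bound on the squared error of a subsampled gradient, quadratic in the omitted fraction.
Ajalloeian and Stich in \cite{as} analyzed gradient errors with a relative and an absolute part.
Closest to our key identity, Wang and Xu in \cite[Sec.~4]{wx} observed for equal weights that ignoring a missing update amounts to replacing it by the mean of the received ones.
The same fact underlies the formula for nonresponse bias in survey sampling \cite{cochran}.

Our contribution is to use this fact on each realization of pruned FL, where it makes the probabilistic estimates of \cite{ren} unnecessary. Specifically:
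\begin{itemize}
\item[1)] We prove \cite[Theorem~1]{ren} with no auxiliary lemma, no conditioning and no estimate of a random denominator.
\item[2)] The same proof covers dependent packet errors and rounds in which nothing is received. It also sharpens the packet error term.
\item[3)] We make explicit the conditions used in the original proof, and show by an example that its smoothness assumption must be read as Lipschitz continuity of the gradient.
\end{itemize}

\section{System Model}
We use the learning model of \cite{ren}, with one base station (BS) and $I$ user equipments (UEs).
UE $i$ trains on $K_i$ samples with differentiable losses $f_{ik}$.
With $K=\sum_iK_i$ and $a_i=K_i/K$, the local and global losses are
\begin{equation}
F_i=\frac{1}{K_i}\sum_{k=1}^{K_i}f_{ik},\qquad F=\sum_{i=1}^{I}a_iF_i .
\end{equation}
In \cite{ren}, the one symbol $F$ stands for both.
We keep the index, so the case $F_i=F$ is included but not required.
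The initial model $W_0$ is fixed, and $W^*$ minimizes $F$.

\subsection{Pruning Model}
In round $s$, UE $i$ prunes the global model $W_s$ at a given rate $\rho_{i,s}$ and obtains $\tilde W_s^i$.
As in the appendix of \cite{ren}, the only property of pruning that is used is
\begin{equation}\label{prune}
\mathbb{E}\big[\|W_s-\tilde W_s^i\|^2\big]\le\rho_{i,s}\,\mathbb{E}\big[\|W_s\|^2\big].
\end{equation}
This is the usual contraction property \cite{scj}.
It is an equality if a uniformly random fraction $\rho_{i,s}$ of the weights is set to zero.
Zeroing the weights of smallest magnitude instead can only reduce the left side.

\subsection{Federated Learning Model}
UE $i$ sends $v_s^i=\nabla F_i(\tilde W_s^i)$, and its packet is lost with probability $q_{i,s}$.
Nothing is assumed about the joint law of these events.
Let $\mathcal L_s$ be the set of UEs whose packets are lost, and let
\begin{equation}
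\ell_s=\sum\nolimits_{i\in\mathcal L_s}a_i\in[0,1]
\end{equation}
be their share of the data. The BS computes
\begin{equation}\label{update}
g_s=\frac{\sum_{i\notin\mathcal L_s}a_iv_s^i}{\sum_{i\notin\mathcal L_s}a_i},
\qquad W_{s+1}=W_s-\eta g_s .
\end{equation}
If no packet arrives, a case left undefined in \cite{ren}, the BS keeps its model, that is, $g_s=0$.

\section{Convergence Analysis}
\subsection{Assumptions and Convergence Bound}
The three assumptions are those of \cite{ren}.

\noindent\textbf{Assumption 1.} The losses are $\beta$-smooth: for all $i$, $V$ and $W$,
\begin{equation}\label{lip}
\|\nabla F_i(V)-\nabla F_i(W)\|\le\beta\|V-W\|.
\end{equation}
Averaging over $i$ and integrating along a segment gives
\begin{equation}\label{upper}
F(V)\le F(W)+\langle\nabla F(W),V-W\rangle+\frac{\beta}{2}\|V-W\|^2 .
\end{equation}
Only \eqref{upper} is displayed in \cite{ren}, but the proof there uses \eqref{lip} as well, to bound the pruning error.
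Proposition~\ref{example} shows that \eqref{upper} alone is not enough.

\noindent\textbf{Assumption 2.} There are $\xi_1,\xi_2\ge0$ such that, for all $i$, $k$ and $s$,
\begin{equation}
\|\nabla f_{ik}(\tilde W_s^i)\|^2\le\xi_1+\xi_2\|\nabla F(W_s)\|^2 .
\end{equation}

\noindent\textbf{Assumption 3.} In every round, $\mathbb{E}[\|W_s\|^2]\le D^2$.

The appendix of \cite{ren} also sets $\eta=1/\beta$ and needs $1-8\xi_2>0$. We put both conditions in the statement.

\begin{theorem}[Ren, Ni and Tian]\label{main}
Suppose that Assumptions 1--3 hold, $\eta=1/\beta$ and $d=1-8\xi_2>0$. Then, for every $S\ge0$,
\begin{align}
&\frac{1}{S+1}\sum_{s=0}^{S}\mathbb{E}\big[\|\nabla F(W_s)\|^2\big]
\le\frac{2\beta\,[F(W_0)-F(W^*)]}{d\,(S+1)}\nonumber\\
&\qquad+\frac{8\xi_1}{dK}\sum_{i=1}^{I}K_i\overline q_i
+\frac{2\beta^2ID^2}{dK^2}\sum_{i=1}^{I}K_i^2\overline\rho_i ,\label{bound}
\end{align}
where $\overline q_i$ and $\overline\rho_i$ are the means of $q_{i,s}$ and $\rho_{i,s}$ over $s=0,\dots,S$.
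\end{theorem}
\begin{IEEEproof}
The complete argument is in the Appendix.
\end{IEEEproof}

\subsection{Comparison with the Original Proof}
Both proofs use the descent inequality, separate the pruning error from the packet error, apply Cauchy--Schwarz to the former, and telescope.
The proof in \cite{ren} has three more stages, which are avoided here.

\subsubsection{The Imported Estimate}
For $\epsilon=\sum_ia_iv_s^i-g_s$, it states, with a reference to \cite[Appendix~A]{chen}, that
\begin{equation}\label{old}
\mathbb{E}[\|\epsilon\|^2]\le
4\,\mathbb{E}\big[\xi_1+\xi_2\|\nabla F(W_s)\|^2\big]\sum\nolimits_ia_iq_{i,s}.
\end{equation}
The standard derivation of such a bound \cite[Sec.~3]{fs} writes $\epsilon$ as the sum over the lost packets minus $\ell_s/(1-\ell_s)$ times the sum over the received ones.
It estimates both sums and then cancels the denominator.
We center the gradients at $g_s$, so the sum over the received packets is zero and no denominator appears.

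\subsubsection{The Factored Expectation}
Inequality \eqref{old} splits the expectation of a product, which relies on the packet errors being independent of $W_s$.
In our proof, the only fact needed about their law is $\mathbb{E}[\ell_s]=\sum_ia_iq_{i,s}$.

\subsubsection{The Variable Coefficient}
After \eqref{old} is applied, the squared gradient carries the coefficient $A=(1-8\xi_2\sum_ia_iq_{i,s})/(2\beta)$.
It has to be kept positive, inverted and bounded uniformly before the rounds can be added.
In our proof, $\ell_s\le1$ produces the constant $d$ directly.

\section{Refinement and Counterexample}
The two results of this section are not needed for Theorem~\ref{main}. The first is read off from its proof.

\begin{proposition}\label{refine}
In \eqref{bound}, the factor $K^{-1}\sum_iK_i\overline q_i$ can be replaced by $(S+1)^{-1}\sum_{s=0}^S\mathbb{E}[\ell_s^2]$, which is never larger.
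If the UEs lose their packets independently in round $s$, then
\begin{equation}\label{second}
\mathbb{E}[\ell_s^2]=\Big(\sum\nolimits_ia_iq_{i,s}\Big)^2+\sum\nolimits_ia_i^2q_{i,s}(1-q_{i,s}).
\end{equation}
\end{proposition}
\begin{IEEEproof}
Take the expectation of \eqref{path} in the Appendix, and omit the step $\ell_s^2\le\ell_s$.
The two terms in \eqref{second} are the squared mean and the variance of $\ell_s$.
\end{IEEEproof}

For equal sample sizes and independent errors of a common rate $q$, the factor $q$ thus improves to $q^2+q(1-q)/I$.
The second result justifies our reading of Assumption~1.

\begin{proposition}\label{example}
If Assumption 1 is weakened to \eqref{upper} alone, then \eqref{bound} can fail, even for one UE and no packet errors.
\end{proposition}
\begin{IEEEproof}
Let $I=K=1$ and $F(x,y)=\int_0^y\varphi(t)\,dt$, where $\varphi(t)=-3t$ on $[0,1]$, $\varphi(t)=t-4$ on $[1,4]$, and $\varphi=0$ elsewhere.
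The function $\varphi$ is continuous with slopes at most $1$, so \eqref{upper} holds with $\beta=1$.
Assumption~2 holds with $\xi_1=9$ and $\xi_2=0$.
Start at $W_0=(2,1)$ and prune by magnitude at rate $1/2$.
The pruned model $(2,0)$ has zero gradient, so $W_s=W_0$ for all $s$, and Assumption~3 holds with $D^2=5$.
The left side of \eqref{bound} is $9$.
Since $F(W_0)-F(W^*)=9/2$, the right side is $9/(S+1)+5$, which is less than $9$ for $S\ge2$.
\end{IEEEproof}

\section{Conclusion}
The convergence bound of \cite{ren} for pruned FL follows by averaging an inequality that holds on every realization.
Centering the local gradients at the aggregate gives this inequality in a few lines.
The proof keeps the original constants, needs no independence, and shows that the effect of packet errors is controlled by the second moment of the lost fraction of data.

\section*{Appendix: Proof of Theorem 1}
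Fix a realization and a round $s$.
Put $u=\nabla F(W_s)$, $e_{i,s}=\|W_s-\tilde W_s^i\|$ and $M=(\xi_1+\xi_2\|u\|^2)^{1/2}$.
By \eqref{update}, $\sum_{i\notin\mathcal L_s}a_i(v_s^i-g_s)=0$, the sum being empty if nothing is received.
Since $\sum_ia_i=1$, it follows that
\begin{equation}\label{identity}
u-g_s=\sum_{i=1}^{I}a_i\big(\nabla F_i(W_s)-v_s^i\big)+\sum_{i\in\mathcal L_s}a_i(v_s^i-g_s).
\end{equation}
The first sum has norm at most $\beta\sum_ia_ie_{i,s}$, by \eqref{lip}.
By Assumption~2, the ball of radius $M$ about $0$ contains the sample gradients, hence by convexity every $v_s^i$ and $g_s$.
So the second sum has norm at most $2M\ell_s$.
Now $(x+y)^2\le2x^2+2y^2$, Cauchy--Schwarz and $\ell_s\le1$ give
\begin{equation}\label{error}
\|u-g_s\|^2\le2\beta^2I\sum\nolimits_ia_i^2e_{i,s}^2+8\xi_1\ell_s^2+8\xi_2\|u\|^2 .
\end{equation}
For the step $W_{s+1}=W_s-g_s/\beta$, inequality \eqref{upper} reads
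\begin{equation}\label{descent}
\|u\|^2\le2\beta\,[F(W_s)-F(W_{s+1})]+\|u-g_s\|^2 .
\end{equation}
Insert \eqref{error} in \eqref{descent}, move $8\xi_2\|u\|^2$ to the left, and sum over $s$.
As $F(W_{S+1})\ge F(W^*)$, every realization satisfies
\begin{align}
d\sum_{s=0}^{S}\|\nabla F(W_s)\|^2&\le2\beta\,[F(W_0)-F(W^*)]\nonumber\\
&\quad+\sum_{s=0}^{S}\Big(8\xi_1\ell_s^2+2\beta^2I\sum_{i=1}^{I}a_i^2e_{i,s}^2\Big).\label{path}
\end{align}
Finally, $\mathbb{E}[\ell_s^2]\le\mathbb{E}[\ell_s]=\sum_ia_iq_{i,s}$, and $\mathbb{E}[e_{i,s}^2]\le\rho_{i,s}D^2$ by \eqref{prune} and Assumption~3.
Taking the expectation of \eqref{path} and dividing by $d(S+1)$ gives \eqref{bound}, since $a_i=K_i/K$. \hfill$\blacksquare$

\begin{thebibliography}{10}

\bibitem{chen}
M.~Chen, Z.~Yang, W.~Saad, C.~Yin, H.~V. Poor, and S.~Cui, ``A joint learning and communications framework for federated learning over wireless networks,'' \emph{IEEE Trans. Wireless Commun.}, vol.~20, no.~1, pp. 269--283, Jan. 2021.

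\bibitem{liu}
S.~Liu \emph{et~al.}, ``Adaptive network pruning for wireless federated learning,'' \emph{IEEE Wireless Commun. Lett.}, vol.~10, no.~7, pp. 1572--1576, Jul. 2021.

\bibitem{ren}
J.~Ren, W.~Ni, and H.~Tian, ``Towards communication-learning trade-off for federated learning at the network edge,'' arXiv:2205.14271, 2022.

\bibitem{hou}
X.~Hou, J.~Wang, J.~Du, C.~Jiang, Y.~Ren, and D.~Niyato, ``Lightweight federated learning over wireless edge networks,'' arXiv:2507.09546, 2025.

\bibitem{su}
L.~Su, M.~Xiang, J.~Xu, and P.~Yang, ``Federated learning in the presence of adversarial client unavailability: Minimax rates,'' arXiv:2305.19971, 2023.

\bibitem{fs}
M.~P. Friedlander and M.~Schmidt, ``Hybrid deterministic-stochastic methods for data fitting,'' \emph{SIAM J. Sci. Comput.}, vol.~34, no.~3, 2012; arXiv:1104.2373.

\bibitem{as}
A.~Ajalloeian and S.~U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.

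\bibitem{wx}
H.~Wang and J.~Xu, ``Combating client dropout in federated learning via friend model substitution,'' arXiv:2205.13222, 2022.

\bibitem{cochran}
W.~G. Cochran, \emph{Sampling Techniques}, 3rd~ed. New York: Wiley, 1977.

\bibitem{scj}
S.~U. Stich, J.-B. Cordonnier, and M.~Jaggi, ``Sparsified SGD with memory,'' in \emph{Proc. NeurIPS}, 2018; arXiv:1809.07599.

\end{thebibliography}

\end{document}
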